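\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{One operator suffices to make a Bures--Wasserstein barycentre non-injective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix all but one of a collection of covariance operators on a separable Hilbert space. We show that, unless the fixed operators all have finite rank, an arbitrarily small perturbation of the remaining one makes it injective and gives the Bures--Wasserstein barycentre a kernel of any chosen dimension, finite or infinite. Under an eigenvalue condition with a sharp constant, an injective choice of the remaining operator also produces any prescribed barycentre up to a rotation.
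\end{abstract}

\section{Introduction}
The Wasserstein barycentre of \cite{agueh2011} averages probability measures by minimising a weighted sum of squared optimal transport distances. On $\mathbb R^d$ it inherits regularity from its inputs: a bounded density for one of them gives a bounded density for the barycentre. For centred Gaussian measures the problem reduces to one about covariance matrices, whose solution is called the Bures--Wasserstein barycentre (see \citealp{bhatia2019}). Here one invertible input makes the barycentre invertible.

The Gaussian theory extends to separable Hilbert spaces \citep{cuesta1996}, and \citet[Conjecture 17]{masarotto2019} conjectured that injective covariance operators have an injective barycentre. Bounded transport maps from the barycentre do exist \citep[Theorem 2]{masarotto2022}, but \cite{zemel2023} disproved the conjecture. He showed that, for each $n\ge2$, every covariance $\Sigma$ of infinite rank is the barycentre of some injective $S_1,\dots,S_n$. In the positive direction, \cite{santoro2023} obtain injectivity when the inputs lie between positive multiples of one injective covariance, with an integrable upper constant. Transport between degenerate Gaussian measures has since been studied by \cite{yun2025}.

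Every input in Zemel's examples is built for the purpose, as $S_i=T_i\Sigma T_i$ with $T_i$ made from a shift adapted to $\ker\Sigma$. The examples therefore do not tell us which collections are vulnerable. One could hope that a few well-behaved inputs protect the barycentre, as in finite dimensions, or at least that a collection with an injective barycentre keeps this property when one member is slightly altered.

This paper shows that neither is the case. We strengthen Zemel's theorem by prescribing $n-1$ of the $n$ inputs, with no commutativity or comparability assumption. The single free input can have arbitrarily small weight and lie arbitrarily close to any given covariance, and it still controls the dimension of the kernel. The prescribed inputs may also be replaced by a population.

\textbf{Notation}. Throughout, $H$ is a real separable Hilbert space of infinite dimension, and a covariance is a nonnegative trace-class operator on $H$. Its positive eigenvalues, with multiplicity, are $\lambda_1\ge\lambda_2\ge\cdots$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $(x\otimes y)z=\ip yz x$. Weak and strong convergence of operators refer to the operator topologies. A barycentre of a random covariance $X$ with $\E\tr X<\infty$ is a minimiser of $\Gamma\mapsto\E\, d^2(\Gamma,X)$, where
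\[
d^2(\Gamma,X)=\tr\Gamma+\tr X-2\|\Gamma^{1/2}X^{1/2}\|_1 .
\]
A barycentre exists, and it is unique if $X$ is injective with positive probability \citep[Theorem 1]{santoro2023}. Finite collections carry arbitrary fixed weights $w_1,\dots,w_n>0$ with sum one, and we write $w=w_n$.

\section{Non-injectivity with all but one input prescribed}
\begin{thm}\label{main}
Let $n\ge2$ and let $S_1,\dots,S_{n-1}$ be covariances, at least one of which has infinite rank.
\begin{enumerate}[(a)]
\item For every covariance $S_n$, every $k\in\{0,1,\dots,\infty\}$ and every $\epsilon>0$ there is an injective covariance $S$ with $\|S-S_n\|_1<\epsilon$ such that the barycentre of $S_1,\dots,S_{n-1},S$ has a kernel of dimension exactly $k$.
\item Let $\Gamma$ be a barycentre of $S_1,\dots,S_n$ for some covariance $S_n$, possibly zero. Let $\Sigma$ be a covariance of infinite rank, with arbitrary kernel, such that
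\begin{equation}\label{eig}
\sup_j\frac{\lambda_j(\Gamma)}{\lambda_{j+p_j}(\Sigma)}<1
\end{equation}
for some integers $0\le p_1\le p_2\le\cdots$ tending to infinity. Then there are a unitary $U$ and an injective covariance $S$ such that $\Sigma$ is the barycentre of $US_1U^*,\dots,US_{n-1}U^*,S$.
\item Replace $S_1,\dots,S_{n-1}$ by a random covariance $R$ of total weight $1-w$, with $\E\tr R<\infty$ and $\mathbb P(\rank R>r)>0$ for all finite $r$. Then (a) still holds. The conclusion of (b), with $URU^*$, holds whenever the ratios $\lambda_j(\E R)/\lambda_{j+p_j}(\Sigma)$ are at most $1$ and tend to $0$, for some $(p_j)$ as above.
\end{enumerate}
\end{thm}

Part (b) contains the theorem of \cite{zemel2023}. Given $\Sigma$, take $S_1=\dots=S_{n-1}$ injective with eigenvalues $\lambda_{2j}(\Sigma)$, and take $S_n=0$, $\Gamma=(1-w)^2S_1$ and $p_j=j$. Part (c) likewise contains the population version. By induction, (a) also shows that any infinite sequence of covariances can be perturbed, by arbitrarily small amounts, into an injective sequence whose successive empirical barycentres have kernels of any prescribed dimensions $k_2,k_3,\dots$.

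Suppose that $\lambda_{j+1}(\Sigma)/\lambda_j(\Sigma)\to1$, as happens when $\lambda_j(\Sigma)\sim cj^{-\alpha}$. Letting $p_j$ grow slowly, we see that \eqref{eig} is then equivalent to $\sup_j\lambda_j(\Gamma)/\lambda_j(\Sigma)<1$. Conversely, the conclusion of (b) provides a $\Gamma$ for which this supremum equals $1$, namely $U^*\Sigma U$. For such $\Sigma$, only the boundary case is left undecided. After the proof we show that the rank hypothesis, the strict inequality in \eqref{eig} and the rotation $U$ are all needed.

As in \cite{zemel2023}, the free input will have the form $B\Sigma B$, where $B\ge0$ maps $(\ker\Sigma)^\perp$ onto a dense subspace. The difficulty is that we can no longer choose $B$. It is dictated by the transport maps from $\Sigma$ to the other inputs, and these maps depend discontinuously on the data. We therefore keep $\Sigma$ fixed, move the other inputs by an isometry, and apply Baire's theorem to a suitable family of isometries.

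We treat all cases together. In (a) and (b), let $R$ equal $S_i$ with probability $w_i/(1-w)$ for $i<n$. A \emph{barycentre of $(R,S)$} gives weight $1-w$ to the law of $R$ and weight $w$ to $S$. It thus minimises
\begin{equation}\label{obj}
\tr\Gamma-2\Phi(\Gamma)-2w\|\Gamma^{1/2}S^{1/2}\|_1,
\qquad \Phi(\Gamma)=(1-w)\E\|\Gamma^{1/2}R^{1/2}\|_1 .
\end{equation}
For covariances $S$ and $\Gamma$ put $C=S^{1/2}\Gamma S^{1/2}$, so that $\|\Gamma^{1/2}S^{1/2}\|_1=\tr C^{1/2}$. Define
\begin{align*}
G_t^S(\Gamma)&=\frac{S^{1/2}(C+t)^{-1}S^{1/2}}{\pi\sqrt t},
& T_S(\Gamma)&=\int_0^\infty G_t^S(\Gamma)\,dt,\\
G_t(\Gamma)&=(1-w)\E\, G_t^R(\Gamma),
& A(\Gamma)&=\int_0^\infty G_t(\Gamma)\,dt .
\end{align*}
The integrals are quadratic forms with values in $[0,\infty]$, which we identify with operators when they are bounded. If $(e_j)$ is an orthonormal eigenbasis of $C$ with eigenvalues $c_j\ge0$, then
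\begin{equation}\label{spec}
\ip x{T_S(\Gamma)x}=\sum_j c_j^{-1/2}\ip{e_j}{S^{1/2}x}^2\qquad(\infty\cdot0=0).
\end{equation}
So $T_S(\Gamma)$ is the usual transport map, written through the integral formula for the operator geometric mean \citep{kubo1980}.

Both $G_t(\Gamma)$ and $A(\Gamma)$ decrease when $\Gamma$ increases, and $A(c\Gamma)=c^{-1/2}A(\Gamma)$. If $\Gamma_l\to\Gamma$ weakly, then $R^{1/2}\Gamma_lR^{1/2}$ converges in norm, because $R$ is compact. Since $\|G_t^R\|\le t^{-3/2}\tr R$, dominated convergence gives
\begin{equation}\label{upper}
\int_\delta^\infty G_t(\Gamma_l)\,dt\to\int_\delta^\infty G_t(\Gamma)\,dt
\quad\text{in norm, for each }\delta>0 .
\end{equation}
Consequently
\begin{equation}\label{lsc}
\liminf_l\ip x{A(\Gamma_l)x}\ge\ip x{A(\Gamma)x},\qquad x\in H.
\end{equation}
Finally, for $0\le A\le\I$ write
\[
\Psi(\Gamma,A)=w^{-2}(\I-A)\Gamma(\I-A).
\]
This is continuous in trace norm when $\Gamma$ varies in trace norm and $A$ varies strongly.

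The first two lemmas are versions of known optimality conditions (\citealp[Theorem 14]{masarotto2019}; \citealp[Theorem 2]{masarotto2022}). We prove them in the form required here, where the individual maps $T_R(\Gamma)$ may be unbounded.

\begin{lem}\label{basic}
\begin{enumerate}[(i)]
\item If $A(\Gamma)$ is bounded, then $2\Phi(\Gamma')\le\tr[A(\Gamma)(\Gamma+\Gamma')]$ for every covariance $\Gamma'$, with equality at $\Gamma'=\Gamma$.
\item If $A(\Gamma)$ is bounded, then $\Gamma$ has infinite rank.
\item If $T=T_S(\Gamma)$ is bounded, then $T\Gamma T=S$, $\tr(T\Gamma)=\tr C^{1/2}$, and $S^{1/2}=C^{1/4}Q$ for a bounded operator $Q$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $C'=S^{1/2}\Gamma'S^{1/2}$ and $c_j'=\ip{e_j}{C'e_j}$. Summing \eqref{spec} over the images under $\Gamma'^{1/2}$ of an orthonormal basis gives $\tr[T_S(\Gamma)\Gamma']=\sum c_j^{-1/2}c_j'$. Moreover
\[
2\tr C'^{1/2}\le2\sum_j\sqrt{c_j'}\le\sum_j c_j^{1/2}+\sum_jc_j^{-1/2}c_j',
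\]
with equality when $\Gamma'=\Gamma$. Set $S=R$ and take expectations.

(ii) Almost surely, \eqref{spec} with $S=R$ is finite for all $x$ in a fixed orthonormal basis. The range of $R^{1/2}$ is then orthogonal to $\ker C$, so $\rank R\le\rank C\le\rank\Gamma$. But $\rank R$ is not essentially bounded.

(iii) Let $Qx=\sum_{c_j>0}c_j^{-1/4}\ip{e_j}{S^{1/2}x}e_j$. By \eqref{spec}, $Q^*Q=T$ and $C^{1/4}Q=S^{1/2}$. Computing in the basis $(e_j)$ gives $Q\Gamma Q^*=C^{1/2}$. This yields the trace identity, and $T\Gamma T=Q^*C^{1/2}Q=S$.
\end{proof}

\begin{lem}\label{foc}
If $\Gamma$ is a barycentre of $(R,S)$, then $A(\Gamma)\le\I$ and $S=\Psi(\Gamma,A(\Gamma))$.
\end{lem}
\begin{proof}
Let $x\in H$, $h=S^{1/2}x$ and $s>0$. The identity $\sqrt c=\pi^{-1}\int_0^\infty c(c+t)^{-1}t^{-1/2}dt$ and the Sherman--Morrison formula give
\[
\frac{\tr(C+s\,h\otimes h)^{1/2}-\tr C^{1/2}}s
=\frac1\pi\int_0^\infty\frac{\sqrt t\,\|(C+t)^{-1}h\|^2}{1+s\ip h{(C+t)^{-1}h}}\,dt .
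\]
As $s\downarrow0$ this increases to $\frac12\ip x{Tx}$, where $T=T_S(\Gamma)$. The same holds with $R$ in place of $S$. Comparing \eqref{obj} at $\Gamma$ and at $\Gamma+s\,x\otimes x$, we obtain $A(\Gamma)+wT\le\I$ by monotone convergence.

The derivative of \eqref{obj} along $c\mapsto c\Gamma$ vanishes at $c=1$. By Lemma~\ref{basic} this says that $\tr[(\I-A(\Gamma)-wT)\Gamma]=0$. Both factors are nonnegative, so $(\I-A(\Gamma))\Gamma^{1/2}=wT\Gamma^{1/2}$. Hence $\Psi(\Gamma,A(\Gamma))=T\Gamma T=S$.
\end{proof}

The next lemma isolates a class of perturbations, not necessarily small in norm, under which $A$ is well behaved.

\begin{lem}\label{cont}
Let $A(\Gamma)$ be bounded and let $\Gamma^-=\Gamma-b\otimes b\ge c\Gamma$ for some $b\in H$ and $c\in(0,1]$. Assume that $b=0$, or that $A(\Gamma)$ is compact, or that $R$ takes finitely many values. Let $\Gamma_l$ be covariances with $\Gamma_l\to\Gamma$ weakly and $\Gamma_l\ge\theta_l\Gamma^-$, where $\theta_l\in(0,1]$ and $\theta_l\to1$. Then $A(\Gamma_l)\to A(\Gamma)$ strongly and $\limsup\|A(\Gamma_l)\|\le\|A(\Gamma)\|$.
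\end{lem}
\begin{proof}
We have $A(\Gamma)\le A(\Gamma^-)\le c^{-1/2}A(\Gamma)$, and we claim that $A(\Gamma^-)-A(\Gamma)$ is compact. This is clear under the first two assumptions. Under the third, let $S$ be a value that $R$ takes with positive probability. Then $T_S(\Gamma)$ is bounded, so $S^{1/2}=Q^*C^{1/4}$ by Lemma~\ref{basic}(iii). The vector $h=S^{1/2}b$ satisfies $h\otimes h\le(1-c)C$, so $h=C^{1/2}a$ with $\|a\|^2\le1-c$. By the Sherman--Morrison formula,
\[
\tr[G_t^S(\Gamma^-)-G_t^S(\Gamma)]
=\frac1{\pi\sqrt t}\,\frac{\|S^{1/2}(C+t)^{-1}h\|^2}{1-\ip h{(C+t)^{-1}h}}
\le\frac{\|Q\|^2}{c\pi\sqrt t}\|C^{3/4}(C+t)^{-1}a\|^2 .
\]
This is integrable in $t$, because $\int_0^\infty\gamma^{3/2}(\gamma+t)^{-2}t^{-1/2}dt=\pi/2$ for all $\gamma>0$. Thus $A(\Gamma^-)-A(\Gamma)$ is trace class, which proves the claim.

The nonnegative operators $K_\delta=\int_0^\delta[G_t(\Gamma^-)-G_t(\Gamma)]\,dt$ are dominated by this difference, so they are compact. Their quadratic forms are weakly continuous on the unit ball and decrease to zero as $\delta\downarrow0$. By Dini's theorem, $\|K_\delta\|\to0$. Now
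\[
A(\Gamma_l)\le\int_\delta^\infty G_t(\Gamma_l)\,dt+\theta_l^{-1}\int_0^\delta G_t(\Gamma^-)\,dt ,
\]
and by \eqref{upper} the right-hand side tends in norm to $A(\Gamma)+K_\delta$. Hence $A(\Gamma_l)\le A(\Gamma)+\eta_l\I$ for some $\eta_l\to0$. The operators $A(\Gamma)+\eta_l\I-A(\Gamma_l)$ are nonnegative and uniformly bounded, and their quadratic forms tend to zero by \eqref{lsc}. They therefore tend to zero strongly.
\end{proof}

We come to the construction itself. Fix a covariance $\Sigma$, and let $P$ be the orthogonal projection onto $N=\ker\Sigma$. For a linear isometry $V:H\to H$, not necessarily surjective, put
\[
\Gamma_V=V^*\Sigma V,\qquad A_V=VA(\Gamma_V)V^* .
\]
Call $V$ \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(V1)] $\|A(\Gamma_V)\|<1$.
\item[(V2)] $\Gamma_V$ is injective and, unless $R$ takes finitely many values, $A(\Gamma_V)$ is compact.
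\item[(V3)] $PV$ has finite rank.
\item[(V4)] $VH$ is orthogonal to an infinite orthonormal sequence $\chi_1,\chi_2,\dots$ of eigenvectors of $\Sigma$ with positive eigenvalues.
\end{itemize}
Condition (V2) passes from $V$ to $V'$ whenever $\Gamma_{V'}\ge c\Gamma_V$ for some $c>0$.

\begin{lem}\label{key}
Let $V_0$ be admissible. There are unitaries $U_l\to V_0$ and operators $A_l\to A_{V_0}$, both converging strongly, such that $0\le A_l\le\I$, the covariance $\Psi(\Sigma,A_l)$ is injective, and $\Sigma$ is the barycentre of $(U_lRU_l^*,\Psi(\Sigma,A_l))$.
\end{lem}
\begin{proof}
Let $\mathcal X$ be the strong closure of the set of pairs $(V,A_V)$ with $V$ admissible. The contractions on $H$ form a completely metrisable space in the strong topology, and hence so does $\mathcal X$. If $(V,A)\in\mathcal X$, then $V$ is an isometry and $0\le A\le\I$. For $e\in H$ and $\delta>0$ consider the open subsets
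\begin{align*}
\mathcal O_{e,\delta}&=\{(V,A)\in\mathcal X:\dist(e,VH)<\delta\},\\
\mathcal O'_{e,\delta}&=\{(V,A)\in\mathcal X:\dist(e,(\I-A)N^\perp)<\delta\}.
\end{align*}

\emph{Step 1: for $(V,A)\in\mathcal X$, $\Sigma$ is a barycentre of $(VRV^*,\Psi(\Sigma,A))$.}
Replacing $R$ by $VRV^*$ replaces $\Phi(\Gamma)$ by
\[
\Phi(V^*\Gamma V)=(1-w)\E\|\Gamma^{1/2}VR^{1/2}\|_1 .
\]
This is strongly continuous in $V$, by dominated convergence, because $R^{1/2}$ and $\Gamma^{1/2}$ are Hilbert--Schmidt. For admissible $V$ and $A=A_V$, Lemma~\ref{basic}(i) gives
\[
2\Phi(V^*\Gamma V)\le\tr[A(\Sigma+\Gamma)],\qquad\text{with equality at }\Gamma=\Sigma.
\]
By continuity this holds throughout $\mathcal X$. With $B=\I-A$ and $S=\Psi(\Sigma,A)$ we also have
\begin{align*}
2w\|\Gamma^{1/2}S^{1/2}\|_1&=2\|\Gamma^{1/2}B\Sigma^{1/2}\|_1\\
&\le2\|\Gamma^{1/2}B^{1/2}\|_2\|B^{1/2}\Sigma^{1/2}\|_2\le\tr[B(\Sigma+\Gamma)],
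\end{align*}
again with equality at $\Gamma=\Sigma$. Adding the two bounds shows that the objective \eqref{obj} for $(VRV^*,S)$ is at least $-\tr\Sigma$, and that $\Sigma$ attains this value.

\emph{Step 2: $\mathcal O_{e,\delta}$ is dense.}
It suffices to approximate $(V,A_V)$ for admissible $V$. Choose $x_0\in H$, $\alpha\in\mathbb R$ and a unit vector $z\perp VH$ with $\|e-Vx_0-\alpha z\|<\delta$. After a small change of $z$ we may assume that $\ip z{\chi_1}\ne0$ and that $\ip z{\chi_j}=0$ for all large $j$. Let $(f_l)$ be an orthonormal sequence and put
\[
V_l=V+(z-Vf_l)\otimes f_l .
\]
This isometry agrees with $V$ on $f_l^\perp$, sends $f_l$ to $z$, and satisfies (V3) and (V4). We have $V_l\to V$ strongly, so $\Gamma_{V_l}\to\Gamma_V$ weakly. Also $V_l(x_0+\alpha f_l)\to Vx_0+\alpha z$, so $\dist(e,V_lH)<\delta$ for large $l$.

Let $\zeta=\Sigma^{1/2}z$ and $\sigma=|\ip\zeta{\chi_1}|>0$. The range of $\Sigma^{1/2}V$ is orthogonal to $\chi_1$. Taking the inner product with $\chi_1$ in
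\[
\Sigma^{1/2}V_lx=\Sigma^{1/2}Vx+\ip{f_l}x(\zeta-\Sigma^{1/2}Vf_l)
\]
therefore gives
\begin{equation}\label{noise}
\sigma|\ip{f_l}x|\le\|\Sigma^{1/2}V_lx\| .
\end{equation}
Applying instead the orthogonal projection $\Pi$ onto $\zeta^\perp$, and using \eqref{noise}, gives
\[
\|\Pi\Sigma^{1/2}Vx\|\le\bigl(1+\sigma^{-1}\|\Sigma^{1/2}Vf_l\|\bigr)\|\Sigma^{1/2}V_lx\| .
\]
By compactness $\|\Sigma^{1/2}Vf_l\|\to0$. Hence $\Gamma_{V_l}\ge\theta_l\Gamma^-$ with $\theta_l\to1$, where $\Gamma^-=V^*\Sigma^{1/2}\Pi\Sigma^{1/2}V$ has the form $\Gamma_V-b\otimes b$. Every $y\perp\chi_1$ satisfies $\ip y\zeta^2\le(\|\zeta\|^2-\sigma^2)\|y\|^2$, so $\Gamma^-\ge\sigma^2\|\zeta\|^{-2}\Gamma_V$. This gives (V2) for $V_l$. Lemma~\ref{cont} gives (V1) for large $l$, and shows that $A(\Gamma_{V_l})\to A(\Gamma_V)$ strongly.

By \eqref{noise}, $\Gamma_{V_l}\ge\sigma^2f_l\otimes f_l$. Monotonicity and \eqref{spec} then yield
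\[
\ip{f_l}{A(\Gamma_{V_l})f_l}\le\sigma^{-1}\E\|R^{1/2}f_l\|\to0,
\]
so $A(\Gamma_{V_l})f_l\to0$. Thus for every $y\in H$
\[
A_{V_l}y=V_lA(\Gamma_{V_l})\bigl(V^*y+\ip{z-Vf_l}y f_l\bigr)\to A_Vy .
\]
The pairs $(V_l,A_{V_l})$ converge to $(V,A_V)$ and eventually lie in $\mathcal O_{e,\delta}$.

\emph{Step 3: $\mathcal O'_{e,\delta}$ is dense.}
Let $V$ be admissible and put $y=(\I-A_V)^{-1}e$. We shall create a vector that is almost annihilated by $\I-A$, and use it to remove the component $Py$ from $y$.

Fix $\theta$ with $\|A(\Gamma_V)\|<\theta<1$ and put $\Gamma=\theta^2\Gamma_V$, so that $\|A(\Gamma)\|<1$. Let $E_l$ project onto the first $l$ eigenvectors of $\Gamma$. For $s\in(0,1]$ let
\[
L_{l,s}=E_l+s(\I-E_l),\qquad\Gamma_{l,s}=L_{l,s}\Gamma L_{l,s}.
\]
If $s\le s'$ then $(s/s')^2\Gamma_{l,s'}\le\Gamma_{l,s}\le\Gamma_{l,s'}$. Hence $s\mapsto\|A(\Gamma_{l,s})\|$ is finite and continuous. It is unbounded as $s\downarrow0$, since otherwise \eqref{lsc} would make $A(E_l\Gamma)$ bounded, contrary to Lemma~\ref{basic}(ii). For large $l$ we can therefore choose $s_l$ such that $\Gamma_l=\Gamma_{l,s_l}$ satisfies $\|A(\Gamma_l)\|=1-l^{-2}$. Write $L_l=L_{l,s_l}$, and note that $L_l\to\I$ strongly. The norm of a nonnegative operator belongs to its spectrum, so there are unit vectors $u_l$ with
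\[
\|u_l-A(\Gamma_l)u_l\|\le2l^{-2}.
\]

Since $\Gamma_l\le\Gamma$, we have $A(\Gamma_l)\ge A(\Gamma)$ and $\Phi(\Gamma_l)\le\Phi(\Gamma)$. By the equality case of Lemma~\ref{basic}(i),
\begin{align*}
\tr[(A(\Gamma_l)-A(\Gamma))\Gamma]&=\tr[A(\Gamma_l)(\Gamma-\Gamma_l)]+\Phi(\Gamma_l)-\Phi(\Gamma)\\
&\le\tr(\Gamma-\Gamma_l)\to0 .
\end{align*}
As $\Gamma$ is injective, it follows that $A(\Gamma_l)\to A(\Gamma)$ strongly. For every $x$, then,
\[
\ip{u_l}{(\I-A(\Gamma))x}=\ip{u_l-A(\Gamma_l)u_l}x+\ip{u_l}{(A(\Gamma_l)-A(\Gamma))x}\to0 .
\]
The operator $\I-A(\Gamma)$ is invertible, so $u_l\to0$ weakly, and hence $L_lu_l\to0$ weakly. Define
\[
v_l=l^{-1}Py-\theta PVL_lu_l\in N,\qquad W_l=\theta VL_l+v_l\otimes u_l .
\]
By (V3), $\|v_l\|\to0$. Thus $W_l$ is a contraction for large $l$, and
\[
W_l^*\Sigma W_l=\Gamma_l,\qquad PW_lu_l=l^{-1}Py,\qquad W_l^*\to\theta V^*\text{ strongly}.
\]

We turn $W_l$ into an isometry by the standard dilation \citep{halmos1950}. Let $\Delta_l=(\I-W_l^*W_l)^{1/2}$, and let $J_r$ be an isometry of $H$ onto the closed span of $\{\chi_{2j}:j\ge r\}$. The range of $W_l$ lies in $VH+N$, which is orthogonal to every $\chi_j$. So $V_{l,r}=W_l+J_r\Delta_l$ is an isometry, and
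\[
\Gamma_{V_{l,r}}=\Gamma_l+\Delta_lJ_r^*\Sigma J_r\Delta_l\ge\Gamma_l\ge s_l^2\theta^2\Gamma_V .
\]
These inequalities give (V1) and (V2). The identity $PV_{l,r}=PW_l$ gives (V3), and the $\chi_j$ with odd $j$ give (V4).

As $r\to\infty$, $\Gamma_{V_{l,r}}\to\Gamma_l$ in norm. Lemma~\ref{cont} with $b=0$ shows that $A(\Gamma_{V_{l,r}})\to A(\Gamma_l)$ strongly. We can thus choose $r(l)\ge l$ so large that the admissible isometries $V_l=V_{l,r(l)}$ satisfy
\[
\|u_l-A(\Gamma_{V_l})u_l\|\le3l^{-2},\qquad A(\Gamma_{V_l})\to A(\Gamma)=\theta^{-1}A(\Gamma_V)\text{ strongly}.
\]
Since $J_{r(l)}^*\to0$ strongly, we have $V_l^*\to\theta V^*$ strongly. With $\eta=\sqrt{2-2\theta}$ this gives
\begin{equation}\label{closeV}
\lim_l\|V_lx-Vx\|=\eta\|x\|,\qquad x\in H.
\end{equation}
Moreover $A(\Gamma_{V_l})V_l^*x\to A(\Gamma_V)V^*x$. Applying \eqref{closeV} to this limit vector, we get
\begin{equation}\label{closeA}
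\limsup_l\|A_{V_l}x-A_Vx\|\le\eta\|x\|,\qquad x\in H.
\end{equation}
Finally, $y_l=y-lV_lu_l$ lies in $N^\perp$, and
\[
(\I-A_{V_l})y_l-e=(A_V-A_{V_l})y-lV_l\bigl(u_l-A(\Gamma_{V_l})u_l\bigr).
\]
The right-hand side has norm at most $\eta\|y\|+o(1)$, and $y$ does not depend on $\theta$. Take $\theta$ close to $1$ and then $l$ large. Then $(V_l,A_{V_l})$ lies in $\mathcal O'_{e,\delta}$ and, by \eqref{closeV} and \eqref{closeA}, in any given neighbourhood of $(V,A_V)$.

\emph{Step 4: conclusion.}
Let $e$ range over an orthonormal basis and $\delta$ over $1,\frac12,\frac13,\dots$. By Baire's theorem, the intersection of all the sets $\mathcal O_{e,\delta}$ and $\mathcal O'_{e,\delta}$ is dense in $\mathcal X$. (Compare \cite{eisner2010}, where a typical isometry, without constraints, is shown to be unitary.) Let $(U,A)$ be in the intersection. The isometry $U$ has dense range, so it is unitary. If $\Psi(\Sigma,A)x=0$, then $(\I-A)x\in N$. So $x$ is orthogonal to the dense subspace $(\I-A)N^\perp$, and $x=0$. By Step 1, any sequence of such pairs converging to $(V_0,A_{V_0})$ has the required properties.
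\end{proof}

\begin{proof}[Proof of main theorem]
We first record a bound for general $R$. Let $M=\E R$. In the least-squares identity
\[
\pi\sqrt t\,\ip x{G_t^R(\Gamma)x}=\min_{y\in H}\Bigl\{t^{-1}\ip{x-\Gamma^{1/2}y}{R(x-\Gamma^{1/2}y)}+\|y\|^2\Bigr\},
\]
the expectation of the minimum is at most the minimum of the expectation. Hence $A(\Gamma)\le(1-w)T_M(\Gamma)$. Suppose that $M$ and an injective covariance $D$ are diagonal in the same orthonormal basis, with entries $m_j$ and $d_j$. Then
\begin{equation}\label{jensen}
A(D)\le(1-w)\operatorname{diag}\bigl(\sqrt{m_j/d_j}\bigr).
\end{equation}
As $\sum m_j<\infty$, there are summable $d_j>0$ with $m_j/d_j\to0$. Fix such a $D$. Then $A(D)$ is compact.

\emph{Part (a), for general $R$.} Let $\Gamma$ be a barycentre of $(R,S_n)$. By Lemma~\ref{foc}, $A(\Gamma)\le\I$ and $S_n=\Psi(\Gamma,A(\Gamma))$. For $s>0$ the covariance $\Gamma_s=(1+s)\Gamma+sD$ is injective, and $A(\Gamma_s)$ is compact with norm at most $(1+s)^{-1/2}$. By Lemma~\ref{cont} with $b=0$, $A(\Gamma_s)\to A(\Gamma)$ strongly as $s\downarrow0$. Fix $s$ so small that $S'=\Psi(\Gamma_s,A(\Gamma_s))$ satisfies $\|S'-S_n\|_1<\epsilon/2$.

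Write $H=H_1\oplus H_2\oplus N$, with $H_1$ and $H_2$ infinite-dimensional and $\dim N=k$. Let $V_0$ be an isometry of $H$ onto $H_1$. Let $\Xi$ be a covariance with kernel $H_1\oplus N$ and $\tr\Xi<w^2\epsilon/2$. The covariance
\[
\Sigma=V_0\Gamma_sV_0^*+\Xi
\]
has kernel $N$, and $V_0$ is admissible for it. Furthermore
\[
\Psi(\Sigma,A_{V_0})=V_0S'V_0^*+w^{-2}\Xi .
\]
Take $U_l$ and $A_l$ from Lemma~\ref{key} and put $S^{(l)}=U_l^*\Psi(\Sigma,A_l)U_l$. This covariance is injective. By unitary invariance the barycentre of $(R,S^{(l)})$ is $U_l^*\Sigma U_l$, whose kernel has dimension $k$. Lastly
\[
\|S^{(l)}-S'\|_1=\|\Psi(\Sigma,A_l)-U_lS'U_l^*\|_1\to w^{-2}\tr\Xi<\epsilon/2,
\]
so $S=S^{(l)}$ works for large $l$.

\emph{Part (b).} By Lemmas~\ref{foc} and \ref{basic}(ii), $A(\Gamma)\le\I$ and $\Gamma$ has infinite rank. Let $\kappa<1$ be the supremum in \eqref{eig}, and let $(\psi_j)$ be orthonormal eigenvectors of $\Sigma$ for the eigenvalues $\lambda_j(\Sigma)$. The sequence $j+p_j$ is strictly increasing and omits infinitely many positive integers $q_1<q_2<\cdots$. Let $V_0$ send the $j$th eigenvector of $\Gamma$ to $\psi_{j+p_j}$, and send an orthonormal basis of $\ker\Gamma$ to distinct vectors among $\psi_{q_2},\psi_{q_4},\dots$.

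Then $\Gamma_{V_0}$ is injective and $\Gamma_{V_0}\ge\kappa^{-1}\Gamma$, so $\|A(\Gamma_{V_0})\|\le\sqrt\kappa<1$. Also $PV_0=0$, and $V_0H$ is orthogonal to $\psi_{q_1},\psi_{q_3},\dots$. Thus $V_0$ is admissible, and Lemma~\ref{key} supplies $U$ and $S$.

\emph{Part (c).} Only the second assertion remains. Almost surely $\ker M\subseteq\ker R$, so $M$ has infinite rank. Define $V_0$ as in (b), with $M$ in place of $\Gamma$. Then $\Gamma_{V_0}$ and $M$ are diagonal in the same basis. By \eqref{jensen}, $A(\Gamma_{V_0})$ is compact with norm at most $1-w$. So $V_0$ is admissible, and Lemma~\ref{key} applies again.
\end{proof}

We finish with the three sharpness claims.

\emph{The rank hypothesis is necessary.} Suppose that $S_1,\dots,S_{n-1}$ have finite rank and that $S$ is injective. Let $\Gamma$ be their barycentre. Then $A(\Gamma)$ has finite rank, and $S=\Psi(\Gamma,A(\Gamma))$ forces $\I-A(\Gamma)$ to be injective, hence invertible. So $\Gamma$ is injective. Thus a finite collection can be completed by one injective covariance to have a non-injective barycentre \emph{if and only if} it has a member of infinite rank.

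\emph{The bound in \eqref{eig} cannot be relaxed.} Let $n=2$ and $S_2=0$, so that $\Gamma=w_1^2S_1$. Suppose that the conclusion of (b) holds, and put $A=w_1T_{US_1U^*}(\Sigma)$. Lemmas~\ref{foc} and \ref{basic}(iii) give $0\le A\le\I$ and $U\Gamma U^*=A\Sigma A$. Therefore $\lambda_j(\Gamma)\le\lambda_j(\Sigma)$ for all $j$. Since $S$ is injective, so is $\I-A$, and this gives $\tr\Gamma<\tr\Sigma$. Now take $S_1$ whose distinct positive eigenvalues have multiplicities $1,2,3,\dots$, and take $\Sigma=\Gamma$, for which the conclusion must fail. If the ratios of consecutive distinct eigenvalues tend to $1$, the supremum in \eqref{eig} can be made arbitrarily close to $1$. So the constant $1$ cannot be increased. The same example shows that the equivalent condition $\sup_j\lambda_j(\Gamma)/\lambda_j(\Sigma)<1$ cannot be weakened to ``$\le1$''.

\emph{The rotation cannot be omitted.} If $\Sigma$ is a barycentre of a finite collection containing $S_1$, then $S_1=T\Sigma T$ for a bounded $T\ge0$. Suppose that $x=S_1y\in\ker\Sigma$, and put $z=\Sigma Ty$. Then $\ip z{Tz}=\ip zx=0$, so $x=Tz=0$. Hence $U=\I$ is impossible whenever $\ker\Sigma$ meets the range of $S_1$ nontrivially, however large the eigenvalues of $\Sigma$ are.

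\end{document}
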